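# Kernel Quantile Prediction for Random Fields beyond Summable Mixing: Exact Thresholds for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel conditional quantile predictor of a stationary field $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in\mathbb Z^N$, computed from $n$ sites with bandwidth $h$ and evaluated at the covariate of the target site. Besides regularity conditions, we assume that pairs of covariates have bounded densities at large lags and no ties at small lags, and that the one-site mixing coefficients are $O(r^{-\theta})$. Centered at the smoothed quantile, the predictor has the same normal limit as for independent data if $nh^{d(4\theta/N-1)}\to0$ under $\alpha$-mixing, or if $nh^{d(2\theta/N+1)}\to0$ under $\beta$-mixing. Throughout the nonsummable range $0<\theta\le N$, neither condition can be weakened. For Hölder smoothness at most one, we also find the minimax prediction rates, up to a factor $n^{o(1)}$ in one boundary case.

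## 1. Introduction

A conditional quantile estimate predicts the value of a random field at an unobserved site from the covariates of that site. To attach a confidence interval to the prediction, one needs its limit law. This paper asks how strong the spatial dependence can be before that law differs from the one for independent data.

Kernel estimation for mixing fields goes back to Tran [2], and kernel spatial prediction to Biau and Cadre [3]. Asymptotic normality of spatial quantile estimates was obtained by Hallin et al. [4], Dabo-Niang and Thiam [5], and Ould Abdi et al. [1], whose paper is our starting point. These works need mixing coefficients that decay like $r^{-\theta}$ with $\theta$ large. For instance, the bandwidths of [1, Remark 4.5] call for $\theta>2N(d+2)$. The weakest condition of this type that we know for a kernel estimate is $\theta>2N$. It was obtained for densities by El Machkouri [7], extending Bosq et al. [6].

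Two questions are left open by this theory. First, all these conditions make the coefficients summable over $\mathbb Z^N$, and so exclude long-range dependence. Second, the theorems concern a fixed covariate value, whereas a predictor is evaluated at a random covariate that depends on the sample (see [1, Corollary 5.1]).

We answer both. Under the regularity and local dependence conditions of Section 3, the situation for $0<\theta\le N$ is as follows. The second row refers to the Hölder classes of order $s\le1$ defined in Section 4.

| | $\alpha(r)=O(r^{-\theta})$ | $\beta(r)=O(r^{-\theta})$ |
|---|---|---|
| The kernel predictor has the i.i.d. normal limit, for all such fields and all designs, iff | $nh^{d(4\theta/N-1)}\to0$ | $nh^{d(2\theta/N+1)}\to0$ |
| Some predictor attains the i.i.d. rate on cubic designs iff | $\theta\ge N(d+s)/(2d)$ | $\theta\ge Ns/d$ |

Thus every $\theta>0$ admits valid bandwidths under $\beta$-mixing, while $\alpha$-mixing requires $\theta>N/2$. The requirement on $\theta$ becomes weaker as $d$ grows. For the planar eight-neighbor predictor of [1], in the undersmoothed Lipschitz case, $\theta>40$ is replaced by $\theta\ge9/8$, or by $\theta\ge1/4$ under $\beta$-mixing.

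For Gaussian-subordinated and linear processes, small bandwidths are known to suppress long memory; see Csörgő and Mielniczuk [8] and Wu and Mielniczuk [9]. Johannes and Subba Rao [10] bound mean squared errors under slow mixing. Closest in spirit are Deb and Mukherjee [11], who show that i.i.d. rates can survive nonsummable $\beta$-mixing when the function class is large. They obtain risk bounds for time series rather than limit laws. To our knowledge, the thresholds above are new even for $N=1$.

We use Stein's method as in Bolthausen [12], telescoping over distances as in Dedecker [13], and the random-sign argument that Rio [14, Chapter 1] applies to integrated variances. The new steps are a truncated Euclidean bound over all covariate windows at once and a decoupling of the target site under $\alpha$-mixing. The counterexample superposes rare events on growing scales, a classical device (see Herrndorf [15]).

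Section 2 defines the predictor and Section 3 lists the assumptions. The results are in Section 4, and Section 5 applies them to prediction from neighboring sites. The lemmas and lower bounds are proved in the Appendix.

## 2. Kernel Conditional Quantile Predictor

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z^N$, be strictly stationary with values in $\mathbb R^d\times\mathbb R$. We write $|\cdot|$ for the maximum norm, $\mu$ for the law of $X_0$, and $F^x$ and $f^x$ for the conditional distribution function and density of $Y_0$ given $X_0=x$. Fix $\tau\in(0,1)$ and let $q(x)=\inf\{y:F^x(y)\ge\tau\}$.

By stationarity, we place the target site at $0$. We observe $X_0$ and $(Z_i)_{i\in\mathcal I_n}$, where $\mathcal I_n$ is any set of $n$ sites not containing $0$. The design is called *cubic* if $\mathcal I_n$ or $\mathcal I_n\cup\{0\}$ is a cube.

Given a kernel $K$, a distribution function $H$ and bandwidths $h,h'$, put
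$$k=nh^d,\qquad K_x(u)=K\Big(\frac{x-u}{h}\Big),\qquad \psi_y(w)=H\Big(\frac{y-w}{h'}\Big)-\tau,$$
$$T(x,y)=\sum_{i\in\mathcal I_n}K_x(X_i)\psi_y(Y_i),\qquad \bar T(x,y)=E\,T(x,y).$$
The double-kernel estimate of [1] and the smoothed quantile are
$$\hat q(x)=\inf\{y:T(x,y)\ge0\},\qquad q_n(x)=\inf\{y:\bar T(x,y)\ge0\}.$$
The predictor is $\hat q(X_0)$. By monotonicity and right continuity,
$$\hat q(x)\le y\iff T(x,y)\ge0. \tag{2.1}$$

## 3. Assumptions

The letters $c$ and $C$ stand for positive constants that may change from line to line.

### 3.1. General Assumptions

**(A1)** $X_0$ and $Z_0$ have bounded densities $f_X$ and $f_{X,Y}$. For $\mu$-almost every $x$, $f_X$ is continuous and positive at $x$, $f_{X,Y}$ is continuous and positive at $(x,q(x))$, and $u\mapsto F^u(q(x))$ is continuous at $x$.

**(A2)** $K$ is a probability density supported in $[-1,1]^d$, $K(0)>0$, and $K(u)=\int e^{\mathrm i\omega\cdot u}\hat K(\omega)\,d\omega$ with $\hat K$ integrable.

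**(A3)** $H$ is the distribution function of a law on $[-1,1]$.

**(A4)** $h\to0$, $h'\to0$ and $k\to\infty$.

Products of Epanechnikov or biweight kernels satisfy (A2). Assumption (A3) allows the unsmoothed indicator.

### 3.2. Dependency Conditions

#### 3.2.1. Mixing Condition

For $r\ge1$, let $\mathcal F_r=\sigma(Z_j:|j|\ge r)$. The one-site coefficients are
$$\alpha(r)=\sup_{A\in\sigma(Z_0),\,B\in\mathcal F_r}|P(A\cap B)-P(A)P(B)|,$$
$$\beta(r)=E\sup_A|P(Z_0\in A\mid\mathcal F_r)-P(Z_0\in A)|.$$
Conditions (3.4), (3.5) and (3.7) of [1] imply $\alpha(r)\le Cr^{-\theta}$. We write $t=\theta/N$.

#### 3.2.2. Local Dependence Condition

**(A5)** There is $r_0\ge1$ such that the pairs $(X_0,X_j)$, $|j|\ge r_0$, have uniformly bounded densities, and $P(X_0=X_j)=0$ for $0<|j|<r_0$.

For bounded $f_X$, condition (3.8) of [1] is the case $r_0=1$.

## 4. Asymptotic Results

Put
$$V(x)=\tau(1-\tau)f_X(x)\int K^2,\qquad \sigma(x)=\frac{\sqrt{V(x)}}{f_{X,Y}(x,q(x))}.$$

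**Theorem 4.1.** *Assume (A1)–(A5) and, for some $\theta>0$, one of the conditions*
$$\alpha(r)\le Cr^{-\theta}\quad\text{and}\quad nh^{d(4\theta/N-1)}\to0, \tag{4.1}$$
$$\beta(r)\le Cr^{-\theta}\quad\text{and}\quad nh^{d(2\theta/N+1)}\to0. \tag{4.2}$$
*Then*
$$\frac{\sqrt{nh^d}}{\sigma(X_0)}\big(\hat q(X_0)-q_n(X_0)\big)\xrightarrow{\mathcal D}\mathcal N(0,1). \tag{4.3}$$

**Theorem 4.2.** *Let $0<\theta\le N$, let the designs be cubic, and assume (A2)–(A4). Suppose that the bandwidth condition in (4.1), respectively (4.2), fails. Then there is a stationary field with the following properties.*

*(i) $Z_0$ is uniform on $[0,1]^{d+1}$, and the pairs $(Z_0,Z_j)$, $j\ne0$, have uniformly bounded densities.*

*(ii) The $\alpha$-coefficient, respectively the $\beta$-coefficient, between any two disjoint finite sets of sites $E,E'$ is at most $C\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\theta}$.*

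*(iii) $\sqrt{nh^d}\,(\hat q(X_0)-q_n(X_0))$ does not converge in distribution to any normal law.*

The next theorem compares the kernel predictor with all others. For $0<s\le1$ and $B>1$, let $\mathcal P_\alpha$ be the class of stationary fields such that:

- $f_X$ lies in $[1/B,B]$ on $[0,1]^d$ and vanishes elsewhere;
- $f^x\le B$, and $f^x(y)\ge1/B$ for $|y-q(x)|\le1/B$;
- $\sup_y|F^x(y)-F^u(y)|\le B|x-u|^s$ for $x,u\in[0,1]^d$;
- each pair $(X_0,X_j)$, $j\neq0$, has a density bounded by $B$;
- $\alpha(r)\le Br^{-\theta}$.

Define $\mathcal P_\beta$ in the same way with $\beta$. The effective dimension is
$$d_*=\begin{cases}\max\Big\{d,\ \dfrac{(d+s)N}{2\theta},\ \dfrac{(d+2s)N}{2\theta}-s\Big\}&\text{for }\mathcal P_\alpha,\\[2mm] \max\Big\{d,\ \dfrac{sN}{\theta}\Big\}&\text{for }\mathcal P_\beta.\end{cases}$$

**Theorem 4.3.** *Let $\theta>0$, let $\mathcal P$ be $\mathcal P_\alpha$ or $\mathcal P_\beta$, and put $\varepsilon_n=n^{-s/(2s+d_*)}$.*

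*(i) Assume (A2), (A3), $h=\varepsilon_n^{1/s}$ and $h'\le\varepsilon_n$. For $\mathcal P_\alpha$, assume also $\theta\ne N/2$. Then*
$$\lim_{z\to\infty}\limsup_n\sup_{\mathcal P}P\big(|\hat q(X_0)-q(X_0)|>z\varepsilon_n\big)=0.$$

*(ii) For cubic designs and $B$ large enough, there is $c>0$ such that*
$$\liminf_n\inf_{\tilde q}\sup_{\mathcal P}P\big(|\tilde q-q(X_0)|\ge c\varepsilon_n\big)\ge c,$$
*where $\tilde q$ ranges over all measurable functions of $X_0$ and the sample.*

The classes decrease with $\theta$, and $d_*$ is continuous in $\theta$. Hence in the excluded case the minimax rate is $\varepsilon_nn^{o(1)}$.

The upper bounds rest on three lemmas. Cut $\mathbb R^d$ into the *cells* $h(a+[0,1)^d)$, $a\in\mathbb Z^d$. For $x$ in such a cell, define its *window* as $Q(x)=h(a+[-1,2)^d)$. Let $\mathcal G(x)$ be the set of measurable $g$ with $|g(u,w)|\le\mathbf 1_{Q(x)}(u)$, and put
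$$S_J(g)=\sum_{i\in J}\big(g(Z_i)-Eg(Z_0)\big),\qquad M(x)=\sup_{|J|\le n,\ g\in\mathcal G(x)}E|S_J(g)|.$$
The dependence enters through
$$D(\lambda)=\min_{R\in\mathbb N,\,R\ge1}\Big\{R^Nh^d+\min\Big(\lambda\beta(R),\sum_{r=R,2R,4R,\dots}\alpha(r)\min\big(\sqrt{\lambda r^N},\lambda h^{-d/2}\big)\Big)\Big\}.$$

In the first two lemmas, $A$ is a Borel subset of a fixed cube, $h\le1$ and $\lambda\ge1$. We assume (A2), (A3), (A5) and that $f_X$ and $f_{X,Y}$ are bounded. The constants depend only on the cube, $d$, $N$, $K$, $r_0$ and the density bounds.

**Lemma 4.4.** *(i) One has $\int_AM\,d\mu\le\lambda+C(k/\lambda)(1+D(\lambda))$.*

*(ii) If (A4) holds and $D(\sqrt k)\to0$, then, with $d_W$ the Wasserstein-1 distance,*
$$\sup_{|J|\le n,\ g\in\mathcal G(x)}d_W\Big(\frac{S_J(g)}{\sqrt k},\ \mathcal N\Big(0,\frac{|J|\operatorname{Var}g(Z_0)}{k}\Big)\Big)\to0\quad\text{in }\mu\text{-measure}.$$

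**Lemma 4.5.** *Let $y:A\to\mathbb R$ be measurable and $S(x)=(T-\bar T)(x,y(x))$. For a 1-Lipschitz function $F$ with $|F|\le1$, put*
$$\Gamma=\Big|E\,\mathbf 1_A(X_0)F\big(S(X_0)/\lambda\big)-\int_AE\,F\big(S(x)/\lambda\big)\,\mu(dx)\Big|.$$

*(i) For every integer $\rho\ge1$, $\Gamma\le C\rho^N/\lambda+2\beta(\rho)$.*

*(ii) Let $1/\delta$ be a positive integer. Suppose that the graph of $y$ meets at most $\nu$ boxes of the grid with mesh $\delta h$ in $x$ and $\delta\lambda/k$ in $y$. With $\rho=\lceil(\delta\lambda h^{-d})^{1/N}\rceil$,*
$$\Gamma\le C\Big(\delta+\frac1\lambda+\frac{\eta(\delta)}\lambda\int_AM\,d\mu+\sqrt\nu\,\alpha(\rho)\Big),$$
*where $\eta(\delta)=\int|\hat K(\omega)|\min(2,\delta\|\omega\|_1)\,d\omega$ tends to $0$ with $\delta$.*

**Lemma 4.6.** *Under (A1)–(A4), the following hold for $\mu$-almost every $x$.*

*(i) $q_n(x)\to q(x)$, and $k^{-1/2}\bar T\big(x,q_n(x)+z\sigma(x)/\sqrt k\big)\to z\sqrt{V(x)}$ for all real $z$.*

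*(ii) If $y_n\to q(x)$, then $h^{-d}\operatorname{Var}\big(K_x(X_0)\psi_{y_n}(Y_0)\big)\to V(x)$.*

*(iii) If $|F^u(q(x))-\tau|=O(|u-x|^s)$ as $u\to x$, then $\bar T(x,q(x))/k$ and $q_n(x)-q(x)$ are $O(h^s+h')$.*

**Proof of Theorem 4.1.** Take $R=\lceil\epsilon h^{-d/N}\rceil$ with $\epsilon>0$, so that $R^Nh^d\to\epsilon^N$. Under (4.2),
$$\sqrt k\,\beta(R)\le C_\epsilon(kh^{2dt})^{1/2}\to0.$$
Under (4.1) we have $kh^{d(4t-2)}\to0$, which forces $t>1/2$. Therefore
$$\sum_{r=R,2R,\dots}\alpha(r)k^{1/4}r^{N/2}\le C_\epsilon\big(kh^{d(4t-2)}\big)^{1/4}\to0.$$
Since $\epsilon$ is arbitrary, $D(\sqrt k)\to0$ in both cases. In particular, $\int_AM\,d\mu\le C\sqrt k$ for bounded $A$.

Let $y_n(\cdot)$ be measurable with $y_n\to q$ almost everywhere, and let $S(x)=(T-\bar T)(x,y_n(x))$. We claim that
$$S(X_0)/\sqrt{kV(X_0)}\xrightarrow{\mathcal D}\mathcal N(0,1). \tag{4.4}$$
Take a bounded Borel set $A$ on which $|q|\le b$ for some $b$. Put $A_n=A\cap\{|y_n|\le b+1\}$, so that $\mu(A\setminus A_n)\to0$. Apply Lemma 4.5 to $A_n$ with $\lambda=\sqrt k$.

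Under (4.2), part (i) with $\rho=\lceil\lambda^{1/(2N)}\rceil$ gives $\Gamma\to0$. Under (4.1), use part (ii). Here $\nu\le C_\delta h^{-d}\sqrt k$ and $\rho^N\ge\delta h^{-d}\sqrt k$, so $\sqrt\nu\,\alpha(\rho)\to0$ because $t>1/2$. Letting $n\to\infty$ and then $\delta\to0$ gives $\Gamma\to0$ again.

Together with Lemmas 4.4(ii) and 4.6(ii), this yields
$$E\,\mathbf 1_A(X_0)F\big(S(X_0)/\sqrt k\big)\to\int_AE\,F\big(\sqrt{V(x)}\,G\big)\,\mu(dx),\qquad G\sim\mathcal N(0,1).$$
Such sets $A$ approximate every Borel set in $\mu$-measure. Hence $(V(X_0),S(X_0)/\sqrt k)$ converges in law to $(V(X_0),\sqrt{V(X_0)}\,G)$ with $G$ independent of $X_0$. This proves (4.4).

Now take $y_n=q_n+z\sigma/\sqrt k$. By (2.1), the left side of (4.3) is at most $z$ exactly when $S(X_0)+\bar T(X_0,y_n(X_0))\ge0$. By (4.4) and Lemma 4.6(i), the probability of this event tends to $P(G+z\ge0)$. ∎

**Proof of Theorem 4.3(i).** Put $\varepsilon=\varepsilon_n=h^s$, $\lambda=k\varepsilon=h^{d-s-d_*}$ and $\Lambda=\lambda^2/k=h^{d-d_*}\ge1$. With $R=\lceil h^{-d_*/N}\rceil$, we have $R^Nh^d\le C\Lambda$. Up to a constant, the other term in $D(\lambda)$ is at most
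$$\begin{aligned}
\lambda R^{-\theta}&\le\Lambda h^{td_*-s}&&\text{for }\mathcal P_\beta,\\
\sqrt\lambda\,R^{N/2-\theta}&\le\Lambda h^{td_*-(d+s)/2}&&\text{for }\mathcal P_\alpha,\ t>1/2,\\
\lambda h^{-d/2}(\lambda h^{-d})^{-t}&=\Lambda h^{t(s+d_*)-s-d/2}&&\text{for }\mathcal P_\alpha,\ t<1/2.
\end{aligned}$$
In the last case, the terms of the series grow geometrically until $r^N\asymp\lambda h^{-d}$ and decay geometrically afterwards. By the definition of $d_*$, each exponent of $h$ on the right is nonnegative. Thus $D(\lambda)\le C\Lambda$, and Lemma 4.4(i) gives $\int M\,d\mu\le C\lambda$.

Let $A=[h,1-h]^d$, so that $\mu(A)\to1$ uniformly on $\mathcal P$. Let $y_\pm=q\pm z\varepsilon$. For $z$ large, and then $n$ large,
$$\pm\bar T(x,y_\pm(x))\ge\frac kB\Big(\frac{z-1}B-B\Big)\varepsilon\ge cz\lambda\qquad(x\in A).$$
By (2.1), on $\{X_0\in A\}$ an error above $z\varepsilon$ implies $|S(X_0)|\ge cz\lambda$ for $y=y_+$ or $y=y_-$. Take $F(w)=\min(1,|w|/(cz))$ in Lemma 4.5. Each of these two events then has probability at most $C/z+\Gamma$.

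For $\mathcal P_\beta$, Lemma 4.5(i) gives $\Gamma\to0$ uniformly, since $\lambda\to\infty$. For $\mathcal P_\alpha$, the oscillation of $q$ on a cell is at most $C\varepsilon=C\lambda/k$. So $\nu\le C_\delta h^{-d}$, and
$$\sqrt\nu\,\alpha(\rho)\le C_\delta h^{t(s+d_*)-d/2}\le C_\delta h^s.$$
Lemma 4.5(ii) gives $\Gamma\to0$ uniformly, on letting $n\to\infty$ and then $\delta\to0$. ∎

*Remark 4.7.* In the Lipschitz case, [1] removes the bias by assuming $nh^{d+2}\to0$. This already implies the bandwidth condition in (4.1) when $\theta\ge N(d+1)/(2d)$, and the one in (4.2) when $\theta\ge N/d$. For $N=2$ and $d=8$, these bounds are $9/8$ and $1/4$. Unlike the theorems of [1, 7], Theorem 4.1 asserts nothing at a single prescribed value $x$.

*Remark 4.8.* Under $\beta$-mixing, the proof of Theorem 4.1 only uses $\sqrt k\,\beta(\lceil\epsilon h^{-d/N}\rceil)\to0$ for each $\epsilon>0$. So under (A1)–(A5), conclusion (4.3) holds whenever $\beta(r)\to0$, at any speed, provided $k\to\infty$ slowly enough.

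## 5. Application

### 5.1. Prediction Procedure

Let $(\xi_i)$ be a real stationary field observed on a set $\mathcal O_n$ not containing $0$. Let $\mathcal V\subset\mathcal O_n$ be a fixed set of $d$ sites. As in [1, 3], take
$$X_i=(\xi_{i+a})_{a\in\mathcal V},\qquad Y_i=\xi_i,\qquad \mathcal I_n=\{i\in\mathcal O_n:i+\mathcal V\subset\mathcal O_n\}.$$
For distinct $a,b\in\mathcal V$, the vectors $X_0$ and $X_{a-b}$ share the coordinate $\xi_a$. They have no joint density, so condition (3.8) of [1] cannot hold here when $d\ge2$. Assumption (A5) allows this overlap, and Theorem 4.1 needs no Markov property. The fields used in our lower bounds are general pairs $(X_i,Y_i)$ and are not claimed to have this form.

The following confidence interval requires no density estimate.

**Corollary 5.1.** *Assume the conditions of Theorem 4.1, the Hölder condition of Lemma 4.6(iii) for $\mu$-almost every $x$, and $\sqrt k(h^s+h')\to0$. Then (4.3) holds with $q$ in place of $q_n$. For $z>0$, the interval*
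$$\Big\{y:\ T(X_0,y)^2\le z^2\tau(1-\tau)\sum_{i\in\mathcal I_n}K_{X_0}(X_i)^2\Big\}$$
*contains $q(X_0)$ with probability tending to $P(|G|\le z)$, where $G\sim\mathcal N(0,1)$.*

**Proof.** The first claim follows from Lemma 4.6(iii). That lemma and (4.4) with $y_n=q$ also show that $T(X_0,q(X_0))/\sqrt{kV(X_0)}$ is asymptotically standard normal.

The function $K^2$ has an integrable Fourier transform. The proof of Lemma 4.5 therefore applies with $K^2$ for $K$ and $\psi\equiv1$. With Lemma 4.4(i), it shows that the centered sum of the $K_x(X_i)^2$, evaluated at $x=X_0$, is $O_P(\sqrt k)$. Hence $k^{-1}\sum_iK_{X_0}(X_i)^2\to f_X(X_0)\int K^2$ in probability. ∎

### 5.2. A Field with Long-Range Dependence

Let $(G_i)$ be the discrete Gaussian free field on $\mathbb Z^N$, $N\ge3$. Its covariance is the Green function of simple random walk, which is of order $|i|^{2-N}$ and is not summable. Let $\xi_i=\Psi(G_i)+e_i$, where $\Psi$ is any measurable function and $(e_i)$ is independent standard Gaussian white noise. Convolution with the noise gives (A1), (A5) and the Hölder condition with $s=1$.

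Let $\Sigma$ be the covariance matrix of $(G_a)_{a\in\mathcal V\cup\{0\}}$. Let $\Sigma_r$ be that of its conditional mean given $(G_j)_{|j|\ge r}$. The entries of $\Sigma_r$ are averages of the Green function over exit points of the box, so they are $O(r^{2-N})$. The mutual information between the two families is therefore
$$-\tfrac12\log\det(I-\Sigma^{-1}\Sigma_r)=O(r^{2-N}).$$
By Pinsker's inequality, the field $(Z_i)$ satisfies $\beta(r)=O(r^{-(N-2)/2})$.

For $N=3$ and the six nearest neighbors, the bandwidth condition in (4.2) is $nh^8\to0$. This is exactly the undersmoothing condition. Corollary 5.1 thus holds for every $\Psi$ whenever $n^{-1/6}\ll h\ll n^{-1/8}$ and $h'\le h$.

## Appendix

We begin with a covariance inequality for functions with disjoint supports.

**Lemma A.1.** *Let $g_1,\dots,g_L$ have disjoint supports and satisfy $|g_a|\le1$. Let $G_1,\dots,G_L$ be bounded and $\mathcal F_r$-measurable. Then*
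$$\sum_a|\operatorname{Cov}(g_a(Z_0),G_a)|\le\min\Big\{7\alpha(r)\Big\|\sum_aG_a^2\Big\|_\infty^{1/2},\ 2\beta(r)\max_a\|G_a\|_\infty\Big\}.$$

**Proof.** Put $d_a=E(g_a(Z_0)\mid\mathcal F_r)-Eg_a(Z_0)$. The left side is at most $E\sum_a|d_aG_a|$. The second bound follows from $E\sum_a|d_a|\le2\beta(r)$.

For any signs $\epsilon_a$, the function $\sum\epsilon_ag_a$ is bounded by $1$. The covariance inequality for bounded variables then gives $E|\sum\epsilon_ad_a|\le4\alpha(r)$. Averaging over the signs and using Khintchine's inequality, we get $E(\sum d_a^2)^{1/2}\le4\sqrt3\,\alpha(r)$. The Cauchy–Schwarz inequality gives the first bound. ∎

**Proof of Lemma 4.4.** Let $\mathcal S$ be the set of differentiable $F$ with $|F|\le1$, $|F'|\le1$ and $F'$ 1-Lipschitz. Fix $R$, $x$, $Q=Q(x)$, $g\in\mathcal G(x)$, $J$ with $|J|\le n$, and $F\in\mathcal S$. Write
$$\zeta_i=g(Z_i)-Eg(Z_0),\qquad W=\frac{S_J(g)}\lambda,\qquad W_i(r)=\frac1\lambda\sum_{j\in J,\,|j-i|\ge r}\zeta_j .$$
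Then $|\zeta_i|\le\mathbf 1_Q(X_i)+\mu(Q)$ and $E\zeta_i^2\le Ch^d$. Define
$$\Delta_1(Q)=\sum_{0<|j|<R}\big\{P(X_0\in Q,X_j\in Q)+3\mu(Q)^2\big\},$$
$$\Delta_2(Q)=\sup\ \lambda\,\big|\operatorname{Cov}\big(g(Z_0),F(S_{J'}(g)/\lambda)\big)\big|,$$
where the supremum is over $g\in\mathcal G(x)$, $F\in\mathcal S$ and finite $J'\subset\{|j|\ge R\}$. By stationarity,
$$\big|E\zeta_i[F(W_i(1))-F(W_i(R))]\big|\le\frac{\Delta_1}\lambda,\qquad \big|E\zeta_iF(W_i(R))\big|\le\frac{\Delta_2}\lambda.$$
With $e(x)=h^{-d}(\Delta_1+\Delta_2)(Q(x))$, it follows that
$$\Big|E\,WF(W)-\frac1\lambda\sum_{i\in J}E\,\zeta_i\big[F(W)-F(W-\zeta_i/\lambda)\big]\Big|\le\frac k{\lambda^2}\,e(x). \tag{A.1}$$

*Averaging over windows.* Let $Q_1,\dots,Q_L$ be disjoint windows of points of $A$, so that $L\le Ch^{-d}$. For each of them choose $g_a,F_a,J_a$ as in the definition of $\Delta_2$. Let $W^a(r)=S_{J_a\cap\{|j|\ge r\}}(g_a)/\lambda$ and
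$$G_{a,r}=\lambda\big[F_a(W^a(r))-F_a(W^a(2r))\big].$$
This variable is $\mathcal F_r$-measurable. Since $W^a(r)=0$ for large $r$,
$$\lambda\operatorname{Cov}\big(g_a(Z_0),F_a(W^a(R))\big)=\sum_{r=R,2R,\dots}\operatorname{Cov}(g_a(Z_0),G_{a,r}).$$
Boundedness of $F_a$ gives $|G_{a,r}|\le2\lambda$. Disjointness of the windows gives
$$\sum_a|G_{a,r}|\le\sum_{r\le|j|<2r}\sum_a\big(\mathbf 1_{Q_a}(X_j)+\mu(Q_a)\big)\le2(4r)^N.$$
Combining the two bounds,
$$\sum_aG_{a,r}^2\le C\min(\lambda r^N,\lambda^2h^{-d}).$$
By Lemma A.1, $\sum_a\Delta_2(Q_a)$ is at most a constant times the series in $D(\lambda)$. Applied without telescoping, the same lemma gives $\sum_a\Delta_2(Q_a)\le2\lambda\beta(R)$.

The windows split into $3^d$ families of disjoint sets, and each cell has $\mu$-measure at most $Ch^d$. Bound $\Delta_1$ by (A5) and choose the $R$ that attains $D(\lambda)$. We obtain
$$\int_Ae\,d\mu\le CD(\lambda)+C\sum_{0<|j|<r_0}P(|X_j-X_0|\le3h). \tag{A.2}$$
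The last sum is bounded. It tends to $0$ with $h$ because there are no ties.

*Part (i).* The function $F(w)=w/\sqrt{1+w^2}$ lies in $\mathcal S$ and satisfies $wF(w)\ge|w|-1$. Hence (A.1) gives
$$M(x)\le\lambda+(k/\lambda)(C+e(x)). \tag{A.3}$$
Integrate and use (A.2).

*Part (ii).* Take $\lambda=\sqrt k$ and $\sigma_J^2=|J|E\zeta_0^2/k$. By Taylor's formula, the term subtracted in (A.1) equals $k^{-1}\sum_iE\zeta_i^2F'(W)+O(k^{-1/2})$. Moreover,
$$\sum_{i\in J}(\zeta_i^2-E\zeta_i^2)=3S_J(\tilde g),\qquad\tilde g=\tfrac13\big(g^2-2g\,Eg(Z_0)\big)\in\mathcal G(x).$$
Therefore, for all $F\in\mathcal S$,
$$|E\,WF(W)-\sigma_J^2E\,F'(W)|\le\epsilon(x):=e(x)+Ck^{-1/2}+3M(x)/k. \tag{A.4}$$
By (A.2) and (A.3), $\int_A\epsilon\,d\mu\to0$ for each bounded $A$. It remains to show that
$$d_W\big(W,\mathcal N(0,\sigma_J^2)\big)\le4b\qquad\text{whenever }b:=\epsilon(x)^{1/3}\le1. \tag{A.5}$$

For a 1-Lipschitz test function, the solution of Stein's equation and its first two derivatives are bounded by $2$ [16, Lemma 2.4]. After rescaling, (A.4) gives $d_W\le2\max(1,\sigma_J^{-2})b^3$. This proves (A.5) if $\sigma_J\ge b$.

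If $\sigma_J<b$, apply (A.4) to $F(w)=b^2w/\sqrt{b^2+w^2}$, which lies in $\mathcal S$. This gives $E|W|\le b+\sigma_J^2/b+b\le3b$, and so $d_W\le E|W|+\sigma_J\le4b$. ∎

**Proof of Lemma 4.5.** Let $J=\mathcal I_n\cap\{|j|\ge\rho\}$ and $S'(x)=S_J(K_x\psi_{y(x)})$.

(i) We have $|S-S'|\le C\rho^N$. The variable $S'(X_0)$ is a function of $X_0$ and $(Z_j)_{|j|\ge\rho}$. Replacing $X_0$ by an independent copy changes the expectation of a function bounded by $1$ by at most $2\beta(\rho)$.

(ii) By (A5),
$$E\,\mathbf 1_A(X_0)|S(X_0)-S'(X_0)|\le C\sum_{0<|j|<\rho}\big\{P(X_0\in A,|X_j-X_0|\le h)+h^d\big\}\le C(1+\rho^Nh^d).$$
The same bound holds for $E|S(x)-S'(x)|$ at fixed $x$. So replacing $S$ by $S'$ changes $\Gamma$ by at most $C(\delta+1/\lambda)$.

Partition $A$ into at most $\nu$ classes according to the box containing $(x,y(x))$. The points of a class $\Pi$ share a window $Q$, and their values $y(x)$ lie in an interval $[a,b]$ of length $\delta\lambda/k$. Pick $x_\Pi\in\Pi$ and put
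$$U_\Pi=S_J(K_{x_\Pi}\psi_a)/\lambda,\qquad\chi(u,w)=\mathbf 1_Q(u)(\psi_b-\psi_a)(w).$$
For $x\in\Pi$,
$$K_x\psi_{y(x)}-K_{x_\Pi}\psi_a=(K_x-K_{x_\Pi})\psi_a+K_x(\psi_{y(x)}-\psi_a).$$
Expand the first term by (A2). The second lies between $0$ and $\|K\|_\infty\chi$. Thus $|S'(x)/\lambda-U_\Pi|\le\Omega_\Pi$ for all $x\in\Pi$, where
$$\lambda\Omega_\Pi=\int|\hat K(\omega)|\min(2,\delta\|\omega\|_1)\,\big|S_J(\mathbf 1_Qe^{-\mathrm i\omega\cdot u/h}\psi_a)\big|\,d\omega+\|K\|_\infty\sum_{j\in J}\big(\chi(Z_j)+E\chi(Z_0)\big).$$
Since $f_{X,Y}$ is bounded, $E\chi(Z_0)\le Ch^d\delta\lambda/k$. Hence $E\Omega_\Pi\le2\eta(\delta)M(x)/\lambda+C\delta$ for $x\in\Pi$.

The variables $F(U_\Pi)$ and $\Omega_\Pi\wedge2$ are $\mathcal F_\rho$-measurable, and the indicators $\mathbf 1_\Pi$ have disjoint supports. The quantity $\Gamma$ for $S'$ is at most
$$\sum_\Pi\Big\{\big|\operatorname{Cov}(\mathbf 1_\Pi(X_0),F(U_\Pi))\big|+E\,\mathbf 1_\Pi(X_0)(\Omega_\Pi\wedge2)+\mu(\Pi)E\Omega_\Pi\Big\}.$$
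By two applications of Lemma A.1, this is at most $21\sqrt\nu\,\alpha(\rho)+2\sum_\Pi\mu(\Pi)E\Omega_\Pi$. ∎

**Proof of Lemma 4.6.** Fix $x$ as in (A1). We have
$$k^{-1}\bar T(x,y)=\iint K(u)f_X(x-hu)\big\{F^{x-hu}(y-h'w)-\tau\big\}\,dH(w)\,du.$$
At $y=q(x)$ this tends to $0$, and under the Hölder condition it is $O(h^s+h')$. Its difference quotients in $y$ are averages of $f_{X,Y}$. They are arbitrarily close to $f_{X,Y}(x,q(x))>0$ when both arguments are near $q(x)$ and $n$ is large. So $\bar T(x,q_n(x))=0$ for large $n$, and (i) and (iii) follow.

For (ii), $\psi_{y_n}(Y_0)=\mathbf 1\{Y_0\le q(x)\}-\tau$ unless $|Y_0-q(x)|\le|y_n-q(x)|+h'$. This event contributes $o(h^d)$ to the second moment, which is therefore $h^d(V(x)+o(1))$. The squared mean is $O(h^{2d})$. ∎

Both lower bounds use the following **cluster field**. Fix $\kappa\in(0,1]$. Each level $l=1,2,\dots$ has parameters $p_l,h_l\in(0,1/2)$ and integers $r_l\ge2$, $L_l\ge1$. We put $v_l=r_l^N$ and require
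$$r_{l+1}\ge2r_l,\qquad h_{l+1}\le h_l/(4v_l). \tag{A.6}$$

A *seed* is a pair $(l,j)$ with $j\in\mathbb Z^N$. Its cube is $j+\{0,\dots,r_l-1\}^N$. Each seed carries three independent ingredients:

- It is *active* with probability $p_l/v_l$.
- It has $L_l$ independent *centers*, uniform on the torus $[0,1)^{d+1}$.
- It has an *offset* in $[0,\kappa h_l/2]^d\times[0,\tau/4]$ for each site of its cube.

To draw the first coordinates of the offsets, cut $[0,\kappa h_l/2]$ into $v_l$ equal intervals. Assign them to the sites by a uniform random bijection, and draw uniformly from the left half of each. The other coordinates are independent and uniform.

Each site $i$ carries a uniform *default value* $Z_i^0\in[0,1)^{d+1}$. For each seed whose cube contains it, the site also carries a uniform *label* that selects one of the centers of that seed. The default values, the labels and the seeds are all independent.

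A site is *covered* by the active seeds whose cubes contain it. Its *owner* is the covering seed of lowest level, with ties broken lexicographically. If $i$ has an owner, $Z_i$ is the selected center plus the offset of $i$, modulo $1$. Otherwise $Z_i=Z_i^0$. This field is stationary, $Z_0$ is uniform, and a site is covered at level $l$ with probability at most $p_l$.

**Lemma A.2.** *The pairs $(Z_i,Z_j)$, $i\ne j$, have densities bounded by $1+C\sup_lp_l/(L_lh_l^d)$. If $E$ is finite and $\operatorname{dist}(E,E')\ge\rho$, the coefficients between $Z_E$ and $Z_{E'}$ satisfy*
$$\alpha\le4|E|\sum_{r_l>\rho}\frac{p_l}{\sqrt{L_l}},\qquad\beta\le2|E|\sum_{r_l>\rho}p_l.$$

**Proof.** Condition on activities and labels. The pair $(Z_i,Z_j)$ is uniform unless $i$ and $j$ share an owner and a label. At level $l$, this happens with probability at most $p_l/L_l$. In that case $Z_i$ is uniform and independent of $Z_j-Z_i$, which has density at most $Ch_l^{-d}$. The first coordinate of this difference has absolute value in $[\kappa h_l/(4v_l),\kappa h_l/2]$. By (A.6), these ranges are disjoint for different $l$. This proves the density bound.

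Call a seed *long* if $r_l>\rho$ and *short* otherwise. No short cube meets both $E$ and $E'$. Let $\mathcal H$ be generated by the long seeds, the short seeds whose cubes miss $E$, and the site variables outside $E$. Then $Z_{E'}$ is $\mathcal H$-measurable. When no long seed covers a site of $E$, the conditional law of $Z_E$ given $\mathcal H$ is one fixed law. This gives the bound on $\beta$.

Let $Z^*$ be the field built without short seeds. Short seeds take priority over long ones. So for $0\le g\le1$ there is a nonrandom function $\bar g$ with values in $[0,1]$ such that
$$\Phi:=E(g(Z_E)\mid\mathcal H)=E(\bar g(Z_E^*)\mid\text{long seeds}).$$
Condition on the activities and offsets of the long seeds. Let $n_a$ be the number of sites of $E$ that seed $a$ owns in $Z^*$, and let $L_a$ be its number of centers.

Given the labels, $Z_E^*$ is uniform unless two sites share an owner and a label. So the conditional mean of $\Phi$ differs from $\int\bar g$ by at most
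$$\sum_a\min(1,n_a^2/L_a)\le\sum_an_a/\sqrt{L_a}.$$
Changing one center of $a$ changes $\Phi$ by at most $n_a/L_a$. By the Efron–Stein inequality, the conditional variance of $\Phi$ is at most $\sum_an_a^2/L_a$. Therefore
$$E\Big|\Phi-\int\bar g\Big|\le2E\sum_a\frac{n_a}{\sqrt{L_a}}\le2|E|\sum_{r_l>\rho}\frac{p_l}{\sqrt{L_l}}.$$
Since $\alpha\le\sup_gE|\Phi-E\Phi|$, the bound on $\alpha$ follows. ∎

**Proof of Theorem 4.2.** Choose $\kappa$ with $K\ge K(0)/2$ on $[-\kappa,\kappa]^d$. Restrict $n$ to a subsequence along which the relevant bandwidth expression is bounded away from $0$. Put
$$m=\lceil\sqrt k\rceil,\qquad p=1/m,\qquad r=\big\lceil\max(m,h^{-d})^{1/N}\big\rceil,\qquad v=r^N,\qquad L=\lceil v/m\rceil.$$
Then $v/m\le L\le2v/m$, $Lh^d\to0$ and $v=o(n)$. Use these parameters, evaluated at $n_1<n_2<\cdots$, as the levels. Let $n_l$ grow so fast that (A.6) holds, $\sum_lp_l\le1/10$, and $n_l\sum_{l'>l}p_{l'}\to0$.

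Since $p/L\le1/v\le h^d$, Lemma A.2 gives (i). For (ii), recall that $t\le1$ and $v\asymp\max(m,h^{-d})$.

- In the $\alpha$ case, $m\ge ch^{-d(2t-1)}$. So $m\ge cv^{2t-1}$, and $p/\sqrt L\le(mv)^{-1/2}\le Cr^{-\theta}$.
- In the $\beta$ case, $m\ge ch^{-dt}$. So $m\ge cv^t$, and $p\le Cr^{-\theta}$.

Lemma A.2 and the geometric growth of $r_l$ give (ii).

For (iii), fix $z>0$ and $x\in[1/4,3/4]^d$, and let $n=n_l\to\infty$. Here $q_n(x)\to\tau$, and $\bar T(x,y)=k(y-q_n(x))$ for $y$ near $\tau$. Take $y=q_n(x)-z/\sqrt k$ and $g=K_x\psi_y$.

Let $Z'$ be the field built from the levels below $l$, and let $O$ be the set of sample sites owned at level $l$. With probability tending to $1$, no higher level covers a sample site. On that event, $T(x,y)=T_1-T_2+T_3$, where
$$T_1=\sum_{i\in\mathcal I_n}g(Z_i'),\qquad T_2=\sum_{i\in O}g(Z_i^0),\qquad T_3=\sum_{i\in O}g(Z_i).$$

*The terms $T_1$ and $T_2$.* Apply the proof of Lemma 4.4 to $Z'$ with $R=r_{l-1}$. Then $\Delta_2=0$, and $e(x)\le Cv_{l-1}h_l^d\to0$ by (A.6). By (A.3)–(A.5), $T_1/\sqrt k$ converges in law to $\mathcal N(-z,V)$ with $V=\tau(1-\tau)\int K^2$.

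The set $O$ is independent of the default values, and $E|O|\le n/m$. So $E|T_2|=O(k^{1/4})$, and
$$\limsup P(T_1-T_2<-2z\sqrt k)\le e^{-z^2/(2V)}. \tag{A.7}$$

*The term $T_3$.* Call an active seed of level $l$ *near* if its cube meets $\mathcal I_n$ and one of its centers has covariate part within $2h$ of $x$. Only near seeds contribute to $T_3$. Call a near seed *good* if its cube lies in $\mathcal I_n$, it has exactly one such center, and that center lies in
$$\big(x+[-\kappa h/2,\kappa h/2]^d\big)\times[\tau/4,\tau/2].$$
For large $l$, a site owned by a good seed contributes at least $c_0=(1-\tau)K(0)/2$ if its label selects that center. It contributes $0$ otherwise.

The expected numbers of near seeds and of good seeds are both of order $n(p/v)Lh^d\asymp k/m^2\asymp1$. The seeds are independent, and their individual probabilities tend to $0$. So for each fixed integer $J$,
$$\liminf P(\text{there are exactly }J\text{ near seeds, all good})\ge e^{-C}c^J/J!,$$
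with $c$ and $C$ independent of $x$ and $J$.

Condition on this event. The positions of the good seeds are uniformly distributed, so their cubes are disjoint with probability $1-O(v/n)$. Given those positions, every other seed is active with at most its unconditional probability. Thus a given site is covered by another seed with probability at most $1/10$. By Markov's inequality, with probability at least $7/10-o(1)$ the good seeds own at least $Jv/2$ sites and site $0$ is uncovered.

The labels are independent of all this. Each selects the relevant center with probability $1/L\ge m/(2v)$. By Chebyshev's inequality, at least $Jm/8$ of the owned sites select it, with probability tending to $1$. For $J=\lceil16z/c_0\rceil$, this gives $T_3\ge2z\sqrt k$.

Combining this with (2.1) and (A.7), we get
$$\liminf P\Big(\hat q(x)\le q_n(x)-\frac z{\sqrt k},\ 0\text{ is uncovered}\Big)\ge\frac{e^{-C}c^J}{2\,J!}-e^{-z^2/(2V)}.$$
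When $0$ is uncovered, $Z_0=Z_0^0$, and $Z_0^0$ is independent of all the other variables. Integrating over $x$ and using Fatou's lemma gives, for all large $z$,
$$\liminf_lP\big(\sqrt k(\hat q(X_0)-q_n(X_0))\le-z\big)\ge e^{-Cz\log z}.$$
No normal law has so heavy a tail. ∎

**Proof of Theorem 4.3(ii).** Choose $h\sim n^{-1/(2s+d_*)}$ with $1/h$ an integer. Put $\varepsilon=h^s\sim\varepsilon_n$ and $\lambda=nh^d\varepsilon$.

For each of the $h^{-d}$ cells $a$ of $[0,1)^d$, take a $(C/h)$-Lipschitz function $\phi_a$ with values in $[0,1]$. Let it vanish outside the cell and equal $1$ on the concentric cube of side $h/2$. For a sign vector $\gamma=(\gamma_a)$, write $\gamma(x)=\sum_a\gamma_a\phi_a(x)$. Put $\varphi(y)=\mathbf 1\{y\le\tau\}-\tau$.

We construct fields $P_\gamma$ in which $X_0$ is uniform and
$$f^x(y)=1+\tfrac\varepsilon8\,\gamma(x)\varphi(y),\qquad0\le y\le1. \tag{A.8}$$
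For large $B$, this marginal law meets the requirements of $\mathcal P$. Where $\phi_a(x)=1$, flipping $\gamma_a$ moves $q(x)$ by at least $2c\varepsilon$. Give $\gamma$ the uniform prior, and let $a$ be the cell of $X_0$. It suffices to show that, with probability bounded away from $0$, $\phi_a(X_0)=1$ and any given guess of $\gamma_a$ is wrong.

If $d_*=d$, take independent observations. Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cnh^d\varepsilon^2\le C$. The two error probabilities of any test then sum to at least $e^{-C}/2$ [17, Chapter 2], which suffices.

Now let $d_*>d$. Take the covariates $X_i$ from a cluster field with one level, with $\kappa=1$, $h_1=h$, $p=\varepsilon$ and
$$L=\begin{cases}h^{-d}&\text{for }\mathcal P_\alpha\text{ with }t<1/2,\\ \lceil h^{s-d}\rceil&\text{otherwise,}\end{cases}\qquad r=\big\lceil(C_0\lambda L)^{1/N}\big\rceil.$$
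The constant $C_0$ is chosen below. We have $L\le h^{-d}$, $v=o(n)$ and $p/(Lh^d)\le1$. By Lemma A.2, the pair densities are bounded. Let $I_i$ indicate that $i$ is covered, and let $\bar p=EI_i\in[\varepsilon/2,\varepsilon]$.

Independently, give every site a uniform mark in $[0,1]$ and a uniform sign vector. Let $\tilde\gamma^i$ be the sign vector of the site with the smallest mark within distance $R'$ of $i$. Take $R'$ so large that, with probability at least $1/2$, all $i\in\mathcal I_n$ use the same site.

Given all these variables, draw the $Y_i$ independently, with densities
$$1+\frac\varepsilon8\Big[\gamma(X_i)+\Big(1-\frac{I_i}{\bar p}\Big)\tilde\gamma^i(X_i)\Big]\varphi(y),\qquad0\le y\le1.$$
These densities lie in $[1/2,3/2]$. The resulting field is stationary and finitely dependent.

*Mixing.* The variables $X_0$ and $I_0$ are independent of each other. They are also jointly independent of the sign vectors and marks, the seeds whose cubes miss $0$, and the other site variables. Since $E(1-I_0/\bar p)=0$, the conditional law of $Z_0$ given all of these is (A.8) with $X_0$ uniform. Hence $\beta(\rho)=0$ for $\rho\ge r$.

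For $1\le\rho<r$, let $\mathcal H$ be generated by everything except the default value, the labels and the response draw of site $0$. On $\{I_0=0\}$, the conditional law of $Z_0$ given $\mathcal H$ is within $\varepsilon$ of its marginal law in total variation. Thus $\beta(\rho)\le2\varepsilon$.

For $0\le g\le1$, put $\Xi=\int\tilde\gamma^0(u)\varphi(w)g(u,w)\,du\,dw$. Independence of the signs gives $E|\Xi|\le h^{d/2}$. On $\{I_0=0\}$,
$$E(g(Z_0)\mid\mathcal H)-Eg(Z_0)=\varepsilon\Xi/8.$$
On $\{I_0=1\}$, $E(g(Z_0)\mid\mathcal H)$ is an average of $L$ terms in $[0,1]$, one for each center. Given everything but the centers, these terms are independent with mean $Eg(Z_0)+\frac\varepsilon8(1-1/\bar p)\Xi$. Hence
$$\alpha(\rho)\le\varepsilon h^{d/2}+\varepsilon L^{-1/2}\le2\varepsilon L^{-1/2}.$$
By the definition of $d_*$, the relevant bound is of order $v^{-t}=r^{-\theta}$ in each case:

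| Case | Order of $v$ | Order of the bound |
|---|---|---|
| $\mathcal P_\beta$ | $h^{-d_*}$ | $h^s$ |
| $\mathcal P_\alpha$, $t\ge1/2$ | $h^{-d_*}$ | $h^{(d+s)/2}$ |
| $\mathcal P_\alpha$, $t<1/2$ | $h^{-s-d_*}$ | $h^{s+d/2}$ |

So every $P_\gamma$ belongs to $\mathcal P$ when $B$ is large.

*Indistinguishability.* Suppose that $0$ is uncovered, and condition on $X_0$. Consider the centers of the active seeds whose cubes meet $\mathcal I_n$. The expected number of them with covariate part within $2h$ of $X_0$ is at most
$$Cn(p/v)Lh^d=C\lambda L/v.$$
Choose $C_0$ so that this is at most $1/2$. Then, with probability at least $(1-\varepsilon)2^{-d}/4$, the following three events all occur:

- $\phi_a(X_0)=1$, where $a$ is the cell of $X_0$;
- no covered sample site has its covariate in $a$;
- all sample sites take their sign vector $\tilde\gamma$ from the same site.

These events depend only on the covariates, the indicators $I_i$ and the marks. Condition on those variables and on the signs of all other cells. The signs $\gamma_a$ and $\tilde\gamma_a$ remain independent and uniform, and the law of the responses depends on them only through $\gamma_a+\tilde\gamma_a$.

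This sum vanishes with probability $1/2$, and the responses then carry no information about $\gamma_a$. So any guess of $\gamma_a$ is wrong with conditional probability at least $1/4$. ∎
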